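\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cW}{\mathcal W}
\newcommand{\bX}{\mathbf X}\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}

\title{Joint normality of likelihood ratio Haar coefficients and the limits of
variance stabilization for Poisson and other non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio Haar (LRH) transform was proposed as a way of turning
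Poisson, chi-squared and similar data into a signal plus Gaussian white noise.
We prove that, once each coefficient is calibrated by its exact conditional null
distribution, it does so in Hellinger distance, jointly over all scales. The
squared error is bounded by the fine-scale $H^{1/2}$ energy of the signal plus a
coarse-scale term. This holds in regular natural exponential families that are
integer-valued or have polynomially decaying characteristic functions, with
means in a compact interval. For Poisson data, a version holds at all
intensities. We then show that the LRH signal gives the correct Gaussian limit
where variance stabilization does not. For non-Gaussian families, over balls of
$H^{1/2}$ with a logarithmic weight of exponent $\gamma\ge0$, Le Cam equivalence
holds with the variance-stabilized signal if and only if $\gamma>1/2$, with the
Haar-Fisz signal (in the Poisson and chi-squared cases) if and only if
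$\gamma>1/4$, and with the LRH signal if and only if $\gamma>0$. At $\gamma=0$ no
Gaussian shift is equivalent. For $0<\gamma\le1/2$ the experiment is thus
asymptotically Gaussian, yet equivalent to no white noise model whose drift is a
fixed function of the signal. The same is true of density estimation, for
densities bounded above and away from zero.
\end{abstract}

\section{Introduction}

Transforming data towards normality is a common first step in denoising photon
counts, periodograms and squared financial returns. Its appeal is that any method
built for i.i.d.\ Gaussian noise can be applied afterwards. The square root of
\citet{ansc} acts on one observation at a time. The Haar-Fisz transform
\citep{fn} divides each Haar coefficient by an estimate of its standard
deviation. The likelihood ratio Haar (LRH) transform of \citet{f17} replaces each
Haar coefficient by the signed root of the likelihood ratio statistic for the
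equality of two neighbouring means.

The support given for the LRH transform in that paper consists of simulations, a
consistency result for one thresholding estimator, and Wilks' theorem, which
describes a single coarse-scale coefficient under its null hypothesis. This
leaves two questions. Is the whole transformed vector close in distribution to a
signal plus white noise, as the use of an arbitrary Gaussian smoother requires?
And is the likelihood ratio the right statistic, or merely one of many that agree
to first order? This article answers both, for one-dimensional signals from
exponential families satisfying Assumption A below, with means in a compact
interval.

The natural language for these questions is Le Cam's equivalence of experiments.
\citet{n96} proved that estimating a density $f$ that is bounded away from zero
and H\"older of index above $1/2$ is asymptotically equivalent to observing
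$\sqrt f$ in white noise. \citet{bz98} showed that this fails at index $1/2$.
\citet{gn98} extended the equivalence to regression in exponential families. The
drift is then the variance-stabilized signal, and their proof does not exhibit a
transformation of the data. \citet{bcz10} obtained risk bounds for binning
followed by variance stabilization. The closest work to ours is \citet{bclz}, who
constructed an explicit map for Poisson data. They proved equivalence, with drift
$\sqrt f$, over classes bounded away from zero and compact in both of the Besov
spaces $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. \citet{rsh} found sharp rates for
H\"older indices in $(1/2,1]$, allowing small densities.

In all of these results, the Gaussian signal is a pointwise transform of the true
one. We use its LRH transform instead. For Poisson data our random map is that of
\citet{bclz}, which goes back to the dyadic construction of \citet{kmt}. The new
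centring removes both their $B^{1/2}_{4,4}$ term and the lower bound on the
intensity, and the argument extends to other families. The change of centring is
also necessary. There are Sobolev-type balls over which the Le Cam distance to the
LRH model tends to zero, while the distances to the variance-stabilized and
Haar-Fisz models tend to their largest possible value. Among analytic Haar-type
rules, only the likelihood ratio works on every ball in our scale on which some
Gaussian shift does.

Section \ref{sec:gen} defines the transform and Section \ref{sec:ex} specializes
it to two families. Section \ref{sec:th} gives the finite-sample normality
results. Section \ref{sec:links} finds the exact ranges of validity of the
competing Gaussian models, and Section \ref{sec:disc} discusses the scope of the
results. All proofs are in the appendix.

\section{General methodology}\label{sec:gen}

Let $n=2^J$ and let $X_i\sim F(\theta_i)$, $i=1,\dots,n$, be independent. Here
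$F$ is a non-degenerate natural exponential family with an open natural parameter
space, indexed by its mean $\theta$. Write $V(\theta)$ for the variance and $A$
for the convex conjugate of the cumulant function. The natural parameter is then
$A'(\theta)$, and $A''=1/V$. The Kullback-Leibler divergence of $F(x)$ from
$F(\theta)$ is
\[
D(x,\theta)=A(x)-A(\theta)-A'(\theta)(x-\theta).
\]

\medskip\noindent{\bf Assumption A.} One of the following holds.
\begin{itemize}
\item[(L)] $F$ is integer-valued and charges two consecutive integers.
\item[(C)] $F$ has a Lebesgue density, and for each compact set of means there
are $C,a>0$ such that its characteristic functions are bounded in modulus by
$C|u|^{-a}$.
\end{itemize}

Fix a compact interval $K$ of means with non-empty interior. Choose $c_0>0$ such
that the closed $3c_0$-neighbourhood $K'$ of $K$ lies in the mean domain. Let
$\Gamma$ be the variance-stabilizing transform, with $\Gamma'=V^{-1/2}$ on $K'$,
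continued affinely outside $K'$. It acts on vectors coordinatewise. We write
$\Theta=(\theta_1,\dots,\theta_n)$ and $\|\cdot\|$ for the $l_2$ norm.

A {\em block} is a set $I=\{(k-1)2^j+1,\dots,k2^j\}$, with left and right halves
$I^+$ and $I^-$. For a vector $v$, let $\bar v_I$ be its mean over $I$ and let
$\delta_I(v)=(\bar v_{I^+}-\bar v_{I^-})/2$. Fix a power of two $M\in[2,n]$. Let
$\cB$ be the set of blocks of length $M$, and $\cD$ the set of blocks of lengths
$2,4,\dots,M$. The orthonormal Haar transform stopped at length $M$ has smooth
coefficients $M^{1/2}\bar v_B$, $B\in\cB$, and detail coefficients
$|I|^{1/2}\delta_I(v)$, $I\in\cD$.

\subsection{The transform of the signal}

The LRH coefficient of $v$ on $I$ is
$g_I(v)=|I|^{1/2}\rho(\bar v_I,\delta_I(v))$, where
\begin{equation}\label{eq:rho}
\rho(x,y)=\operatorname{sign}(y)\{A(x+y)+A(x-y)-2A(x)\}^{1/2}
=y\Big\{\int_{-1}^1\frac{1-|s|}{V(x+sy)}\,ds\Big\}^{1/2}.
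\end{equation}
The function $\rho$ is analytic and odd in $y$. It satisfies $\rho_y>0$,
$\rho_y(x,0)=V(x)^{-1/2}$ and
\begin{equation}\label{eq:key}
2\rho(x,y)\rho_y(x,y)=A'(x+y)-A'(x-y).
\end{equation}
Define $G(\Theta)$ to be the vector with detail coefficients $g_I(\Theta)$ and
smooth coefficients $M^{1/2}\Gamma(\bar\theta_B)$. This is the transform of
\citet{f17}, except that we stop at length $M$ and stabilize the remaining smooth
coefficients.

\subsection{The transform of the data}

The raw coefficients $g_I(\bX)$ need calibration: in case (L) they are discrete,
and so at total variation distance one from any normal law. Let
$S_I=\sum_{i\in I}X_i$ and $T_I=S_{I^+}$. Let the variables $U_I$ and $U'_B$ be
independent uniforms on $(-1/2,1/2)$ in case (L), and zero in case (C). If the
mean is constant on $I$, the conditional distribution function
$\Pi_I(\cdot\,|\,S_I)$ of $T_I+U_I$ given $S_I$ is continuous and free of
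parameters. With $\Phi$ and $\varphi$ the standard normal distribution function
and density, we proceed as follows.
\begin{enumerate}
\item For $I\in\cD$, compute $Z_I=\Phi^{-1}\{\Pi_I(T_I+U_I\,|\,S_I)\}$.
\item For $B\in\cB$, compute $W_B=M^{1/2}\Gamma\{(S_B+U'_B)/M\}$.
\item Let $\tilde G(\bX)$ be the vector with detail coefficients $Z_I$ and smooth
coefficients $W_B$.
\end{enumerate}
Thus $Z_I$ is the exact one-sided conditional $p$-value of the likelihood ratio
test, expressed as a normal score. Lemma \ref{lem:null} shows that
$Z_I=g_I(\bX)+O(|I|^{-1/2})$ on long blocks whose sample mean is near $K$, as long
as $|Z_I|\le c|I|^{1/2}$.

The data are almost surely a fixed function of $\tilde G(\bX)$. One recovers $S_B$
from $W_B$, and then $T_I$ from $(S_I,Z_I)$ from coarse scales to fine, rounding
in case (L).

\section{Specific examples: Poisson and chi-squared}\label{sec:ex}

\subsection{The Poisson distribution}

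Here (L) holds, $V(x)=x$, and $\rho(x,y)=x^{1/2}\kappa(y/x)$ with
\[
\kappa(u)=\operatorname{sign}(u)\{(1+u)\log(1+u)+(1-u)\log(1-u)\}^{1/2}.
\]
The null law of $T_I$ given $S_I$ is $\mathrm{Bin}(S_I,1/2)$.

\subsection{The chi-squared distribution}

For $X_i\sim\theta_i\nu^{-1}\chi^2_\nu$, condition (C) holds, $V(x)=2x^2/\nu$ and
$\rho(x,y)^2=-(\nu/2)\log(1-y^2/x^2)$. The null law of $T_I/S_I$ is
$\mathrm{Beta}(\nu|I|/4,\nu|I|/4)$. In both examples, $\tilde G$ needs $O(n)$
arithmetic operations and evaluations of standard distribution and quantile
functions.

\section{Theoretical analysis of the likelihood ratio Haar transform}
\label{sec:th}

Let $N_n(\mu)$ be the normal law with mean $\mu\in\mathbb R^n$ and identity
covariance. We write $\cL$ for the law of a random element and
$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation,
$\sup_\Omega|P(\Omega)-Q(\Omega)|$, lies between $H^2/2$ and $H$. The relevant
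measure of roughness is
\[
\cE(\Theta)=\sum_{I\in\cD}\delta_I(\Theta)^2,
\]
the fine-scale part of the squared $H^{1/2}$ seminorm in the Haar basis.

\begin{theorem}\label{th:main}
Under Assumption A there is a constant $C$, depending only on $F$ and $K$, such
that for all $n$, $M$ and $\Theta\in K^n$,
\[
H^2\big(\cL(\tilde G(\bX)),\,N_n(G(\Theta))\big)\le C\{\cE(\Theta)+n/M^2\}.
\]
\end{theorem}

Each detail coefficient costs only $\delta_I(\Theta)^2$, however short its block
and however large its mean $g_I(\Theta)$. The reason is identity \eqref{eq:key},
which cancels the leading error when $Z_I$ is centred at $g_I(\Theta)$. For
Poisson data the restriction to $K$ can be removed.

\begin{theorem}\label{th:pois}
Let $X_i\sim\mathrm{Pois}(\lambda_i)$ and take
$\Gamma(x)=2\operatorname{sign}(x)|x|^{1/2}$. There is an absolute constant $C$
such that for all $n$, $M$ and $\Lambda\in[0,\infty)^n$, with $0/0=0$,
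\[
H^2\big(\cL(\tilde G(\bX)),\,N_n(G(\Lambda))\big)\le
C\Big\{\sum_{I\in\cD}\frac{\delta_I(\Lambda)^2}{\bar\lambda_I^2}
+\sum_{B\in\cB}\frac1{M\bar\lambda_B}\Big\}.
\]
\end{theorem}

The first sum is unchanged when $\Lambda$ is multiplied by a constant. Only the
coarse blocks need large expected counts, and individual bins may be almost always
empty.

To use a Gaussian smoother one must also invert $G$. This is stable on the convex
set $\cC_\eps=\{\Theta\in K^n:\cE(\Theta)\le\eps^2\}$ when $\eps$ is small.

\begin{proposition}\label{pr:stab}
There is a constant $C$, depending only on $F$ and $K$, such that for
$\Theta,\Theta'\in\cC_\eps$,
\[
\big|\,\|G(\Theta)-G(\Theta')\|-\|\Gamma(\Theta)-\Gamma(\Theta')\|\,\big|
\le C\eps\|\Gamma(\Theta)-\Gamma(\Theta')\|.
\]
\end{proposition}

Suppose that $\Theta\in\cC_\eps$, $C\eps<1$, and that some smoother has $l_2$ error
at most $r$ with probability $1-\eta$ under $N_n(G(\Theta))$. Apply it to
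$\tilde G(\bX)$, and choose $\hat\Theta\in\cC_\eps$ with $G(\hat\Theta)$ nearest to
its output. Then $\|\Gamma(\hat\Theta)-\Gamma(\Theta)\|\le2r/(1-C\eps)$ with
probability at least $1-\eta-C(\eps+n^{1/2}/M)$. Nothing is assumed about the form
of the smoother.

\section{Links with variance stabilization and the Haar-Fisz methodology}
\label{sec:links}

For $f:[0,1]\to K$, put $\theta_i=n\int_{(i-1)/n}^{i/n}f$, and let $\cP_n$ be the
experiment of observing $\bX$. From now on $M=2^{\lceil3J/4\rceil}$, and
$n\to\infty$ along powers of two. For $\gamma\ge0$ and a fixed $R>0$, let
\[
\cW_\gamma=\{f:[0,1]\to K:\ [f]_\gamma\le R\},\qquad
[f]_\gamma^2=\int_0^1\!\!\int_0^1\frac{|f(s)-f(t)|^2}{|s-t|^2}
\Big(\log_2\frac2{|s-t|}\Big)^{2\gamma}ds\,dt.
\]
These classes shrink as $\gamma$ grows, and $[f]_0$ is the usual seminorm of the
Sobolev space $H^{1/2}$. Let $\Delta\in[0,1]$ be Le Cam's distance. It is the
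larger of the two errors, in worst-case total variation, with which each
experiment can be simulated from the other by a Markov kernel. Two sequences of
experiments are {\em equivalent} if $\Delta\to0$.

A {\em Gaussian shift} is an experiment in which $\mu_n(f)$ is observed in
standard white noise, where $\mu_n$ is any map into a Hilbert space. We write
$\cG_n(G)$ for the observation of $N_n(G(\Theta))$, and likewise for other maps.
A {\em fixed-drift model} is
\begin{equation}\label{eq:wn}
dY(t)=\tau(f)(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],
\end{equation}
where the map $\tau:\cW_\gamma\to L_2[0,1]$ is arbitrary but does not depend on
$n$. The classical choice is $\tau(f)=\Gamma\circ f$.

A {\em Haar-type rule} is a function $\varrho(x,y)$ that is analytic near
$\{(x,y):x\pm y\in K\}$, odd in $y$, and satisfies $\varrho_y(x,0)=V(x)^{-1/2}$.
Replacing $\rho$ by $\varrho$ in $G$ defines $G^\varrho$. If $\varrho\ne\rho$, then
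\[
\varrho(x,y)-\rho(x,y)=\beta(x)y^p+O(|y|^{p+2})
\]
for some odd $p\ge3$ and some $\beta\not\equiv0$. We call $p$ the {\em order} of
the rule. The Haar-Fisz rule is $\varrho(x,y)=y/V(x)^{1/2}$. By \eqref{eq:rho}, it
has order $3$ whenever $1/V$ is not affine, as in both examples of Section
\ref{sec:ex}.

\begin{theorem}\label{th:thr}
Suppose that Assumption A holds and that $F$ is not a Gaussian family.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then $\Delta(\cP_n,\cG_n(G))=O\{(\log n)^{-\gamma}\}$
over $\cW_\gamma$. This distance also tends to zero over every compact subset of
$H^{1/2}$ consisting of $K$-valued functions. Over $\cW_0$, no sequence of
Gaussian shifts is equivalent to $\cP_n$.
\item[(b)] Over $\cW_\gamma$, model \eqref{eq:wn} with $\tau(f)=\Gamma\circ f$ is
equivalent to $\cP_n$ if $\gamma>1/2$, and its distance from $\cP_n$ tends to one
if $\gamma<1/2$. If $\gamma\le1/2$, no fixed-drift model is equivalent to $\cP_n$.
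\item[(c)] Let $\varrho$ be a Haar-type rule of order $p$. Over $\cW_\gamma$, the
experiment $\cG_n(G^\varrho)$ is equivalent to $\cP_n$ if and only if
$\gamma>1/(2p-2)$. The distance tends to one if $\gamma<1/(2p-2)$.
\end{enumerate}
\end{theorem}

For Poisson and chi-squared data, the theorem reads as follows.
\begin{center}
\begin{tabular}{|l|c|}\hline
Gaussian signal & Equivalent to the data if and only if\\\hline
Square root (Poisson) or logarithm (chi-squared) & $\gamma>1/2$\\
Haar-Fisz & $\gamma>1/4$\\
Likelihood ratio Haar & $\gamma>0$\\
Best possible Gaussian shift & $\gamma>0$\\\hline
\end{tabular}
\end{center}
By (c), every Haar-type rule other than $\rho$ fails for some $\gamma>0$.

The explanation is an analogue of Parseval's identity, closely related to the
multiscale likelihood factorizations of \citet{kn04}. For every block $I_0$, the
definition of $\rho$ telescopes to
\begin{equation}\label{eq:pars}
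\sum_{I\subseteq I_0,\ |I|\ge2}g_I(\Theta)^2
=2\sum_{i\in I_0}D(\theta_i,\bar\theta_{I_0}).
\end{equation}
A bump at one of $N$ positions can be located once its Kullback-Leibler divergence
from the background exceeds $\log N$, and the transition has width
$(\log N)^{1/2}$. By \eqref{eq:pars}, the LRH signal reproduces this divergence
exactly. For a bump of height $h$, the variance-stabilized signal makes a relative
error of order $h$, and the Haar-Fisz signal one of order $h^2$. The class
$\cW_\gamma$ contains narrow bumps with $h\asymp(\log n)^{-\gamma}$, which accounts
for the thresholds $1/2$ and $1/4$.

\begin{corollary}\label{co:dens}
Let $F$ be Poisson, let $K\subset(0,\infty)$ contain $1$ in its interior, and let
$\gamma>0$. Over the probability densities in $\cW_\gamma$, the experiment of $n$
i.i.d.\ observations is equivalent to $\cG_n(G)$. It is equivalent to the
Haar-Fisz model if and only if $\gamma>1/4$, and to
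$dY=2\sqrt f\,dt+n^{-1/2}dW$ if and only if $\gamma>1/2$. For $\gamma\le1/2$ it is
equivalent to no fixed-drift model.
\end{corollary}

In particular, the theorem of \citet{bclz} becomes false if its $B^{1/2}_{4,4}$
condition is deleted and the drift $\sqrt f$ is kept.

\section{Additional discussion}\label{sec:disc}

On smoother classes, the choice of centring does not matter. If $f$ is H\"older of
index $\alpha\in(1/2,1]$ and we take $n/M\asymp n^{1/(2\alpha+1)}$, then
$\cE(\Theta)$, $n/M^2$ and $\|G(\Theta)-\Gamma(\Theta)\|^2$ are all
$O(n^{-(2\alpha-1)/(2\alpha+1)})$; the last bound follows from \eqref{eq:Q} below.
Under Assumption A, $\tilde G$ is therefore an explicit map for the equivalence of
\citet{gn98}.

Theorems \ref{th:main} and \ref{th:pois} are informative when the energy is small.
They do not give closeness in total variation for signals with generic jumps of
fixed size. We have treated only the decimated transform in one dimension. The
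Haar energy of a smooth image does not vanish at fine scales, so a corresponding
result for images would need a different construction.

\appendix
\section{Technical results}

Constants $c,C>0$ may change from line to line. They may depend on $F$, $K$, $R$,
$\gamma$, $\varrho$ and a fixed bump shape, but not on $n$, $M$, $\Theta$ or block
lengths. Part (iii) of the first lemma is a form of an inequality of
\citet{jay}.

\begin{lemma}\label{lem:H}
(i) Let $p(s,z)$ and $q(s,z)$ be joint densities, with conditional laws $P_s$ and
$Q_s$ of $z$ given $s$. For every set $\Omega$ of values of $s$,
\[
E_p\{1_\Omega H^2(P_s,Q_s)\}\le4\int_\Omega\int(\sqrt p-\sqrt q)^2.
\]
(ii) If $P$ has density proportional to $\varphi(z-a)e^{\ell(z)}$, where
$|\ell(z)|\le\omega\{1+(z-a)^2\}$, then $H^2(P,N(a,1))\le C\omega^2$ with $C$
absolute.

\noindent(iii) Let $P,Q$ be laws on $\mathbb R^n$, and let $h_i$ be the Hellinger
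distance between their conditional laws of coordinate $i$ given the earlier
coordinates. Then $H^2(P,Q)\le14\sum_iE_Ph_i^2$.
\end{lemma}

\pf{Proof.} For unit vectors $u,v$ and $\alpha,\alpha'\ge0$ we have
$\alpha\|u-v\|\le2\|\alpha u-\alpha'v\|$. Applying this to square roots of
densities gives (i). It also bounds the distance in (ii) by
$4\int\varphi(z-a)(e^{\ell(z)/2}-1)^2dz$, which is at most $C\omega^2$ if
$\omega\le1/4$. For larger $\omega$, use $H^2\le2$.

For (iii), put $e=\sum_iE_Ph_i^2$. Let $i_*$ be the first $i$ with
$\sum_{l\le i}h_l^2>1/2$, and let $\Sigma=\sum_{i<i_*}h_i^2\le1/2$. Let $P'$ use
the conditional laws of $P$ before $i_*$, and those of $Q$ from $i_*$ on. Then
$H^2(P,P')\le2P(i_*\le n)\le4e$. Telescoping the Hellinger affinity, and using
$q\le2p'+2(\sqrt{p'}-\sqrt q)^2$, gives
\[
H^2(P',Q)=\sum_i\int(p'_{<i}q_{<i})^{1/2}h_i^21_{i<i_*}
\le\tfrac12(E_{P'}\Sigma+E_Q\Sigma)\le\tfrac32E_{P'}\Sigma+\tfrac12H^2(P',Q).
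\]
Since $E_{P'}\Sigma=E_P\Sigma\le e$, we get $H^2(P',Q)\le3e$. The triangle
inequality completes the proof.

\medskip
Let $p_{m,\theta}$ be the density of a sum of $m$ independent $F(\theta)$
variables, with respect to counting measure in case (L). Part (i) of the next
lemma is the saddlepoint approximation of \citet{dan}. For a block $I$, put
\[
\omega_I=\sum_{I'\subseteq I,\ |I'|\ge2}\frac{|I'|}{|I|}\,\delta_{I'}(\Theta)^2.
\]
The sum of $\omega_I$ over all blocks of length at most $M$ is at most
$2\cE(\Theta)$.

\begin{lemma}\label{lem:sum}
(i) There is $m_0$ such that, for $m\ge m_0$ and $\theta\in K'$, we have
$\sup p_{m,\theta}\le Cm^{-1/2}$ and, for $x\in K'$ (with $mx$ an integer in case
(L)),
\[
p_{m,\theta}(mx)=\{2\pi mV(x)\}^{-1/2}\exp\{-mD(x,\theta)+O(m^{-1/2})\}.
\]
(ii) If $\Theta\in K^n$ and $|I|=m$, then
$H^2(\cL(S_I),p_{m,\bar\theta_I})\le C\omega_I$.

\noindent(iii) If the mean on $B\in\cB$ is a constant $\theta\in K$, then
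$H^2(\cL(W_B),N(M^{1/2}\Gamma(\theta),1))\le C/M$.
\end{lemma}

\pf{Proof.} Let $\chi_\theta$ be the characteristic function of $X-\theta$ under
$F(\theta)$. Frequencies $u$ range over $[-\pi,\pi]$ in case (L) and over
$\mathbb R$ in case (C). There are $c,a>0$ such that, for $\theta\in K'$, both
$|\chi_\theta(u)|$ and $e^{-V(\theta)u^2/2}$ are at most $w(u)=(1+cu^2)^{-a}$. This
follows from Taylor's formula near zero, from $|\chi_\theta|<1$ and compactness
away from zero, and from (C) at infinity. For fixed $k$ and large $m$, we have
$\int|u|^kw^m\,du\le Cm^{-(k+1)/2}$.

(i) Fourier inversion gives the bound on the supremum. Since
$|\chi_x(u)^m-e^{-mV(x)u^2/2}|\le Cm|u|^3w^{m-1}$, it also gives
$p_{m,x}(mx)=\{2\pi mV(x)\}^{-1/2}+O(1/m)$. Finally,
$p_{m,\theta}(mx)=e^{-mD(x,\theta)}p_{m,x}(mx)$.

(ii) We first show that replacing two means $\theta+\delta,\theta-\delta\in K$ by
$\theta,\theta$ changes the law of $S_I$ by at most $C\delta^2/m$ in $L_1$. The
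signed measure $\nu=F(\theta+\delta)*F(\theta-\delta)-F(\theta)*F(\theta)$ is even
in $\delta$ and vanishes at $\delta=0$. Differentiating the density of the pair
twice in $\delta$ gives
\[
\int\{1+(s-2\theta)^2\}\,d|\nu|(s)\le C\delta^2.
\]
This proves the claim for bounded $m$. As $\nu$ has zero mass and zero first
moment, its Fourier transform centred at $2\theta$ satisfies
$|\hat\nu|\le C\delta^2u^2$ and $|\hat\nu'|\le C\delta^2|u|$. Let $q$ be the
convolution of $\nu$ with the law of the other $m-2$ summands, and centre $\hat q$
at $m\bar\theta_I$. Since $|\chi_\theta'(u)|\le C|u|$,
\[
|\hat q|\le C\delta^2u^2w^{m-2},\qquad
|\hat q'|\le C\delta^2(|u|+m|u|^3)w^{m-3}.
\]
For large $m$, the Cauchy-Schwarz inequality and Plancherel's identity now give
\[
\|q\|_1^2\le Cm^{1/2}\int\Big\{1+\frac{(s-m\bar\theta_I)^2}m\Big\}q(s)^2
\le Cm^{1/2}\int\Big(|\hat q|^2+\frac{|\hat q'|^2}m\Big)du\le\frac{C\delta^4}{m^2}.
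\]
Now make the mean constant on each sub-block $I'$ of $I$, from fine scales to
coarse. Each $I'$ needs $|I'|/2$ replacements with $\delta=\delta_{I'}(\Theta)$.
The total $L_1$ change is at most $C\omega_I$, and it bounds $H^2$.

(iii) We may take $M$ large. Let $\zeta=W_B-M^{1/2}\Gamma(\theta)$. We have
$D(x,\theta)=\{\Gamma(x)-\Gamma(\theta)\}^2/2+O(|x-\theta|^3)$. By (i) and a change
of variables, the density of $\zeta$ on $|\zeta|\le M^{1/6}$ is therefore
$\varphi(\zeta)\exp[O\{(1+|\zeta|^3)M^{-1/2}\}]$. The error from rounding in case
(L) is included in this remainder. This region contributes $O(1/M)$ to $H^2$. Both
laws have bounded sixth moments, so they give mass $O(1/M)$ to its complement.

\medskip
In the next two lemmas we fix a block of length $2m$ and drop the subscript $I$.
Let $x=S/(2m)$ and $Y=(T+U)/m-x$. Let $y_x(z)$ be the conditional null quantile of
$Y$ at level $\Phi(z)$, so that $Y=y_x(Z)$ almost surely. Let $\psi(x,\cdot)$ be
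the inverse of $\rho(x,\cdot)$. The next lemma is a uniform version of the
classical accuracy of the signed likelihood root \citep[see][]{bn86}.

\begin{lemma}\label{lem:null}
There are $c_1>0$ and $m_0$ such that, if $m\ge m_0$ and $x$ is within $c_0$ of
$K$, then $|y_x(z)|\le C(1+z^2/m)$ for all $z$, and
\[
|y_x(z)-\psi(x,z/\sqrt{2m})|\le C/m\qquad\text{for }|z|\le c_1m^{1/2}.
\]
\end{lemma}

\pf{Proof.} All probabilities here are conditional on $S$, under the null. The
law of $Y$ is symmetric, and $T$ has density
$p_{m,x}(t)p_{m,x}(2mx-t)/p_{2m,x}(2mx)$. By exponential tilting, the numerator
equals
\[
p_{m,x+c_0}(t)\,p_{m,x-c_0}(2mx-t)
\exp\big[-m\rho(x,c_0)^2-\{A'(x+c_0)-A'(x-c_0)\}\{t-m(x+c_0)\}\big].
\]
By Lemma \ref{lem:sum}(i), the second factor is $O(m^{-1/2})$ and the denominator
is of exact order $m^{-1/2}$. Integrating the first factor gives
\begin{equation}\label{eq:tail}
P(Y>u)\le Ce^{-cmu},\qquad u\ge c_0.
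\end{equation}
Write $\bar\Phi=1-\Phi$. Since $\bar\Phi(z)\ge ce^{-z^2}$, the first assertion
follows.

For $|y|\le c_0$, Lemma \ref{lem:sum}(i) shows that $Y$ has density
\[
\{m/(\pi V(x))\}^{1/2}\exp\{-m\rho(x,y)^2+O(m^{-1/2}+|y|)\}.
\]
Rounding in case (L) moves $m\rho^2$ by $O(|y|+1/m)$, which is included. In the
variable $r=\sqrt{2m}\,\rho(x,y)$, this density is
$\varphi(r)\exp[O\{(1+|r|)m^{-1/2}\}]$. For any $\eta$,
\[
\int_r^\infty\varphi(v)e^{\eta(1+v)}dv=e^{\eta+\eta^2/2}\,\bar\Phi(r-\eta).
\]
We use this with $\eta=\pm Cm^{-1/2}$. By \eqref{eq:tail}, the range $y>c_0$
contributes $O(e^{-cm})$, and so does the corresponding part of the last integral.
If $0\le r\le c_2m^{1/2}$ with $c_2$ small, and $m$ is large, these terms are at
most $m^{-1/2}\bar\Phi(r)$. As $\varphi/\bar\Phi$ is bounded away from zero on
$[-1,\infty)$, a factor $1+O(m^{-1/2})$ can be absorbed by shifting the argument
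of $\bar\Phi$ by $O(m^{-1/2})$. Hence
\[
\bar\Phi(r+Cm^{-1/2})\le P\{Y>\psi(x,r/\sqrt{2m})\}\le\bar\Phi(r-Cm^{-1/2}).
\]
Symmetry, monotonicity and the smoothness of $\psi$ give the second assertion,
with $c_1=c_2/2$.

\begin{lemma}\label{lem:node}
Let the means on the two halves be constants $\theta+\delta,\theta-\delta\in K$,
and let $a=\sqrt{2m}\,\rho(\theta,\delta)$. Then
$E\,H^2(\cL(Z|S),N(a,1))\le C\delta^2$.
\end{lemma}

\pf{Proof.} Since $H^2\le2$, we may assume that $|\delta|$ is small enough for
$|a|\le c_1m^{1/2}/2$ to hold. Let $\Omega=\{|x-\theta|>c_0\}$ if $m\ge m_0$, and
let $\Omega$ be the whole space otherwise.

Let $p_{\delta'}$ be the density of the data when $\delta$ is replaced by
$\delta'$, with $|\delta'|\le|\delta|$. Under $p_{\delta'}$, the variable $x$ has
mean $\theta$, so $\Omega$ has probability $O(m^{-2})$ by a fourth moment bound.
The score for $\delta'$ has fourth moment $O(m^2)$. Writing
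$\sqrt{p_\delta}-\sqrt{p_0}$ as the integral of its derivative and applying
Cauchy-Schwarz twice gives
\[
\int_\Omega(\sqrt{p_\delta}-\sqrt{p_0})^2\le C\delta^2(m^2\cdot m^{-2})^{1/2}
=C\delta^2.
\]
This quantity does not increase on passing to $(S,Z)$. Under $p_0$ we have
$\cL(Z|S)=N(0,1)$, so Lemma \ref{lem:H}(i) gives
$E\{1_\Omega H^2(\cL(Z|S),N(0,1))\}\le C\delta^2$. Also
$P(\Omega)H^2(N(0,1),N(a,1))\le Cm^{-2}a^2\le C\delta^2$. This deals with
$\Omega$.

Off $\Omega$, put $t=\{A'(\theta+\delta)-A'(\theta-\delta)\}/2=O(|\delta|)$. The
conditional likelihood ratio against the null is proportional to $e^{2tT}$. Hence
the conditional density of $Z$ is proportional to
$\varphi(z)\exp\{2mt\,y_x(z)+O(|\delta|)\}$. Let $r_0=\rho(\theta,\delta)$ and
$\zeta=z-a$, and let $\psi_r$ be the derivative of $\psi$ in its second argument.
For all real $z$,
\[
y_x(z)=\psi(x,r_0)+\psi_r(x,r_0)\zeta/\sqrt{2m}+O\{(1+\zeta^2)/m\}.
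\]
For $|z|\le c_1m^{1/2}$, this follows from Lemma \ref{lem:null} and Taylor's
formula. For other $z$ we have $|\zeta|\ge|z|/2\ge c_1m^{1/2}/2$, and every term
is $O(\zeta^2/m)$.

By \eqref{eq:key}, $t\,\psi_r(\theta,r_0)=t/\rho_y(\theta,\delta)=r_0$. Also
$\psi_r(x,r_0)=\psi_r(\theta,r_0)+O(|x-\theta|)$. Up to a term free of $z$,
\[
2mt\,y_x(z)=a\zeta+O\{|\delta|(1+m^{1/2}|x-\theta|)(1+\zeta^2)\}.
\]
As $\varphi(z)e^{a\zeta}\propto\varphi(z-a)$, Lemma \ref{lem:H}(ii) bounds the
conditional $H^2$ by $C\delta^2\{1+m(x-\theta)^2\}$. Its expectation is at most
$C\delta^2$.

\pf{Proof of Theorem \ref{th:main}.} We apply Lemma \ref{lem:H}(iii) in the Haar
domain, listing the $W_B$ first and then the $Z_I$ from coarse scales to fine. The
$W_B$ are independent. By Lemma \ref{lem:sum}(ii) and (iii), each contributes at
most $C(\omega_B+1/M)$.

The coordinates preceding $Z_I$ determine $S_I$. They are functions of $S_I$, of
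data outside $I$, and of other uniforms. The conditional law of $Z_I$ given these
coordinates is therefore $\cL(Z_I|S_I)$.

Let $P$ be the law of $(S_I,Z_I)$. Let $P'$ be its law when the means on $I^\pm$
are replaced by $\bar\theta_{I^\pm}$. Let $Q$ be the product of the first marginal
of $P'$ and $N(g_I(\Theta),1)$. By Lemmas \ref{lem:H}(i), \ref{lem:sum}(ii) and
\ref{lem:node},
\begin{align*}
E\,H^2\{\cL(Z_I|S_I),N(g_I(\Theta),1)\}&\le4H^2(P,Q)\le8H^2(P,P')+8H^2(P',Q)\\
&\le C\{\omega_{I^+}+\omega_{I^-}+\delta_I(\Theta)^2\}.
\end{align*}
Summing over $I\in\cD$ and over the $n/M$ blocks $B$ proves the theorem.

\pf{Proof of Theorem \ref{th:pois}.} We use the same ordering. Theorem 4 of
\citet{bclz} states that if $S\sim\mathrm{Pois}(\lambda)$, then
$2\operatorname{sign}(S+U)|S+U|^{1/2}$ is within $C/\lambda$ of
$N(2\sqrt\lambda,1)$ in $H^2$, for all $\lambda>0$. This handles the $W_B$.

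Fix $I$ and put $u=\delta_I(\Lambda)/\bar\lambda_I$. We may assume $|u|\le1/2$.
Given $S_I=N\ge1$, we have $T_I\sim\mathrm{Bin}(N,(1+u)/2)$. The inequalities of
\citet{zs} give, for $0\le k<N$,
\[
\Phi\{\sqrt N\kappa(2k/N-1)\}\le P\{\mathrm{Bin}(N,1/2)\le k\}
\le\Phi\{\sqrt N\kappa(2(k+1)/N-1)\}.
\]
(At the two endpoints their bounds are $2^{-N}$ and $1-2^{-N}$, which imply
these.) Let $\psi$ now be the inverse of $\kappa$, continued by the constants
$\pm1$. It follows that
\[
|2T_I-N-N\psi(Z_I/\sqrt N)|\le2.
\]
Put $t=\operatorname{artanh}u=\kappa(u)\kappa'(u)$. The conditional density of
$Z_I$ is thus proportional to $\varphi(z)\exp\{tN\psi(z/\sqrt N)+O(|u|)\}$.

The function $\psi$ is bounded, and smooth near $\kappa([-1/2,1/2])$. Its
first-order Taylor remainder about $\kappa(u)$ is therefore at most
$C\{r-\kappa(u)\}^2$ for all real $r$. Since $t\psi'(\kappa(u))=\kappa(u)$, Lemma
\ref{lem:H}(ii) puts $\cL(Z_I|S_I)$ within $Cu^2$ of $N(\sqrt N\kappa(u),1)$ in
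$H^2$. For $N=0$ the two laws coincide. Finally,
$g_I(\Lambda)=(ES_I)^{1/2}\kappa(u)$ and $E\{S_I^{1/2}-(ES_I)^{1/2}\}^2\le1$, so
moving the centre to $g_I(\Lambda)$ costs a further $Cu^2$. Lemma
\ref{lem:H}(iii) completes the proof.

\medskip
Let $\|v\|_*$ be the maximum of $|I|^{1/2}|\bar v_I|$ over blocks of length at
most $M$, including singletons. Then $\|v\|_*\le\|v\|$. By summing a geometric
series, $\|v\|_*$ is comparable, with absolute constants, to the largest absolute
Haar coefficient of $v$. We write $\nabla$ for a Jacobian and
$\|\cdot\|_{\rm F}$ for the Frobenius norm.

\begin{lemma}\label{lem:jac}
Let $Q=G-\Gamma$. For $\Theta\in\cC_\eps$, we have
$\|\nabla Q(\Theta)\|_{\rm F}\le C\eps$ and
$\|\nabla Q(\Theta)v\|\le C\eps J^{1/2}\|v\|_*$.
\end{lemma}

\pf{Proof.} Write $\delta_I=\delta_I(\Theta)$ and
$E_j=\sum_{|I|=2^j}\delta_I^2$. Telescoping $\Gamma(\theta_i)$ along the blocks
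that contain $i$ gives
\begin{equation}\label{eq:Q}
Q(\Theta)_i=\sum_{I\in\cD,\ I\ni i}q(\bar\theta_I,\pm\delta_I),\qquad
q(x,y)=\rho(x,y)-\Gamma(x+y)+\Gamma(x),
\end{equation}
where the sign is that of the half of $I$ containing $i$. Here $q=O(y^2)$ and
$|q_x|+|q_y|\le C|y|$. The Jacobian of the term indexed by $I$ is thus supported
on $I\times I$, with entries at most $C|\delta_I|/|I|$. By Cauchy-Schwarz,
\[
\|\nabla Q\|_{\rm F}^2\le C\sum_{I'\subseteq I}\frac{|I'|}{|I|}
|\delta_I||\delta_{I'}|\le C\sum_{l\le j}2^{(l-j)/2}(E_jE_l)^{1/2}\le C\eps^2.
\]
Applied to $v$, the Jacobian of the same term has entries at most
$C|\delta_I||I|^{-1/2}\|v\|_*$ on $I$. Scale $j$ therefore contributes at most
$CE_j^{1/2}\|v\|_*$ in $l_2$ norm, and $\sum_jE_j^{1/2}\le J^{1/2}\eps$.

\pf{Proof of Proposition \ref{pr:stab}.} Since $\cC_\eps$ is convex, Lemma
\ref{lem:jac} gives
$\|Q(\Theta)-Q(\Theta')\|\le C\eps\|\Theta-\Theta'\|
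\le C\eps\|\Gamma(\Theta)-\Gamma(\Theta')\|$.

\medskip
The last lemma uses the sample-splitting device of \citet{n96}.

\begin{lemma}\label{lem:split}
Let $\mu_1,\mu_2$ map a parameter set into $\mathbb R^n$. Suppose that
$\mu_2-\mu_1$ can be estimated with $l_2$ error tending to zero in probability,
uniformly, from $\mu_1$ observed in Gaussian noise of variance $2$, and also from
$\mu_2$ so observed. Then $\Delta(\cG_n(\mu_1),\cG_n(\mu_2))\to0$.
\end{lemma}

\pf{Proof.} An observation from $N_n(\mu_1)$ is equivalent to two independent
observations $Y_1,Y_2$ with mean $\mu_1$ and variance $2$. Add to $Y_2$ the
estimate computed from $Y_1$. Up to $o(1)$ in total variation, the pair is now
independent with means $\mu_1$ and $\mu_2$. Add to $Y_1$ the estimate computed
from the new $Y_2$, and average the two vectors. The result is within $o(1)$ of
$N_n(\mu_2)$. The other direction is symmetric.

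\pf{Proof of Theorem \ref{th:thr}.}

\medskip\noindent{\em Step 1: part (a).} Define $\delta_I(f)$ for dyadic
subintervals $I$ of $[0,1]$ as we did for blocks. By Jensen's inequality,
$\delta_I(f)^2\le\iint_{I^+\times I^-}|f(s)-f(t)|^2|s-t|^{-2}$. These rectangles
are disjoint, so
\begin{equation}\label{eq:emb}
\sum_{|I|\le\ell}\delta_I(f)^2\le\iint_{|s-t|\le\ell}
\frac{|f(s)-f(t)|^2}{|s-t|^2}\,ds\,dt
\le[f]_\gamma^2\{\log_2(2/\ell)\}^{-2\gamma}.
\end{equation}
Taking $\ell=M/n$ shows that $\Theta\in\cC_\eps$ with $\eps=CJ^{-\gamma}$ for all
$f\in\cW_\gamma$. The middle term of \eqref{eq:emb} also tends to zero uniformly
on compact subsets of $H^{1/2}$. We have $n/M^2\le n^{-1/2}$. Since $\tilde G$ has
a parameter-free left inverse, the total variation bound from Theorem
\ref{th:main} controls both directions of $\Delta$. This proves the positive
assertions in (a).

Let $f_n$ be the step function with values $\theta_i$. Taking $\ell=1/n$ in
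\eqref{eq:emb} gives
\begin{equation}\label{eq:bin}
n\|f-f_n\|_{L_2}^2\le R^2J^{-2\gamma}.
\end{equation}
For $\gamma>0$, model \eqref{eq:wn} with $\tau(f)=\Gamma\circ f$ is therefore
equivalent to $\cG_n(\Gamma)$, by sufficiency of the bin increments under the
drift $\Gamma\circ f_n$.

For $\gamma=0$, take $\theta_0$ in the interior of $K$, and a Lipschitz function
$b$ supported in $[0,1]$ with $\int b=1$. For a small fixed $h>0$, both $\theta_0$
and $\theta_0+hb(n\,\cdot)$ lie in $\cW_0$ for all $n$. They generate the fixed
two-point experiment $\{F(\theta_0),F(\theta_0+h)\}$. If this were a limit of
experiments $\{N(0,1),N(d_n,1)\}$, then $d_n$ would converge to some
$d\in(0,\infty)$, because Hellinger distances are continuous under $\Delta$. Its
log-likelihood ratio would then be normally distributed. That ratio is affine in
the observation, so $F$ would be Gaussian.

\medskip\noindent{\em Step 2: a pilot estimator.} Let $\gamma>0$ and let $n$ be
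large. We claim that for $\Theta,\Theta'\in\cC_\eps$ and $e=\Theta-\Theta'$,
\begin{equation}\label{eq:inv}
\|e\|_*\le C\|\mu(\Theta)-\mu(\Theta')\|_*
\end{equation}
when $\mu=G$ or $\mu=G^\varrho$, and also when $\mu=\Gamma$ if $\gamma>1/2$.

For $|y|,|y'|\le\eps$ we have
$|\rho(x,y)-\rho(x',y')|\ge c|y-y'|-C\eps|x-x'|$, and the same holds for
$\varrho$. Comparing Haar coefficients gives
$\|e\|_*\le C\|\mu(\Theta)-\mu(\Theta')\|_*+C\eps\|e\|_*$, which proves the first
two cases. The third follows from the first, because Lemma \ref{lem:jac} gives
$\|Q(\Theta)-Q(\Theta')\|_*\le C\eps J^{1/2}\|e\|_*$ and $\eps J^{1/2}\to0$.

Suppose that $Y$ is $\mu(\Theta)$ plus Gaussian white noise of variance at most
$4$. Let $\hat\Theta$ be a measurable minimizer of $\|Y-\mu(\cdot)\|_*$ over
$\cC_\eps$. By \eqref{eq:inv} and a union bound over fewer than $2n$ blocks, with
probability at least $1-1/n$,
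\begin{equation}\label{eq:pilot}
\|\Theta-\hat\Theta\|_*\le L:=CJ^{1/2}.
\end{equation}
In Step 3 we work on this event, with $e=\Theta-\hat\Theta$ and
$d_I=|\delta_I(\Theta)|+|\delta_I(\hat\Theta)|$. Then $\sum_Id_I^2\le4\eps^2$,
$|\delta_I(e)|\le d_I$, and $|\bar e_I|+|\delta_I(e)|\le CL|I|^{-1/2}$.

\medskip\noindent{\em Step 3: equivalence in (b) and (c).} In (c), the gradient of
$\varrho-\rho$ is $O(|y|^{p-1})$. By orthonormality of the Haar basis,
\[
\|(G^\varrho-G)(\hat\Theta)-(G^\varrho-G)(\Theta)\|^2
\le CL^2\sum_Id_I^{2p-2}\le CJ\eps^{2p-2}.
\]
This tends to zero if $\gamma>1/(2p-2)$. Lemma \ref{lem:split} and part (a) then
give the equivalence.

In (b), let $\gamma>1/2$. For $\mu\in\{G,\Gamma\}$, put
$r_\mu=\mu(\Theta)-\mu(\hat\Theta)-\nabla\mu(\hat\Theta)e$. We claim that
\begin{equation}\label{eq:rem}
\|r_\mu\|^2\le C(L^2\eps^2+L^4n/M^2),
\end{equation}
and note that the right-hand side tends to zero. The smooth coefficients of $r_G$
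are $O(L^2M^{-1/2})$. Since $\rho_{xx}=O(|y|)$ and $\bar e_I$ is bounded, its
detail coefficients are at most
\[
C|I|^{1/2}\{\delta_I(e)^2+|\delta_I(e)||\bar e_I|+d_I\bar e_I^2\}\le CLd_I.
\]
This proves \eqref{eq:rem} for $G$. For $\Gamma$ we have
$\|r_\Gamma\|^2\le C\sum_ie_i^4$. Paley's inequality bounds the $l_4$ norm of a
Haar series by an absolute constant times that of its square function. Hence
\[
\sum_ie_i^4\le CM\sum_B\bar e_B^4
+C\sum_{I\in\cD}|I|\,\delta_I(e)^2\sum_{I'\in\cD,\ I'\supseteq I}\delta_{I'}(e)^2.
\]
The inner sum is at most $CL^2/|I|$, and \eqref{eq:rem} follows.

Given an observation of $\mu(\Theta)$ with variance $2$, split it into two
independent observations with variance $4$. Compute $\hat\Theta$ from the first.
From the second, $Y=\mu(\Theta)+2\xi$ with $\xi\sim N_n(0)$, form
\[
\hat Q=Q(\hat\Theta)+\nabla Q(\hat\Theta)\{\nabla\mu(\hat\Theta)\}^{-1}
\{Y-\mu(\hat\Theta)\}.
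\]
The inverse has bounded operator norm, because $\nabla\Gamma$ is diagonal and
bounded below, and $\|\nabla G-\nabla\Gamma\|_{\rm F}\le C\eps$. The error is
\[
\hat Q-Q(\Theta)=r_\Gamma-r_G
+\nabla Q(\hat\Theta)\{\nabla\mu(\hat\Theta)\}^{-1}(r_\mu+2\xi).
\]
By Lemma \ref{lem:jac}, the term in $\xi$ has conditional mean square
$O(\eps^2)$. The other terms tend to zero by \eqref{eq:rem}. Lemma
\ref{lem:split} and Step 1 give the equivalence in (b).

\medskip\noindent{\em Step 4: locating a bump.} As in \citet{bz98}, we prove
non-equivalence by comparing Bayes risks. Since the classes are nested, we may
assume $\gamma>0$. Take $\theta_0$ in the interior of $K$, and a Lipschitz function
$b$ supported in $[0,1]$ with $\int b=0$ and $\int b^2=1$. Let $h=cJ^{-\gamma}$,
and let $m$ be the power of two with $J/4\le mh^2/V(\theta_0)<J/2$. Put
\[
f_0\equiv\theta_0,\qquad f_k(t)=\theta_0+hb(nt/m-k+1),\quad k=1,\dots,n/m.
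\]
Rescaling the double integral gives $[f_k]_\gamma^2\le Ch^2J^{2\gamma}$. Thus
$f_k\in\cW_\gamma$ if $c$ is small. Also $m\le M$ for large $n$. Let
$s^2=2\sum_iD(\theta_i,\theta_0)$, computed for $f_k$. This does not depend on
$k$, and $s^2\sim mh^2/V(\theta_0)$.

In any of our experiments, let $L_k$ be the likelihood ratio of $f_k$ to $f_0$.
Let $\pi$ be the largest average probability of identifying $k\in\{1,\dots,N\}$
correctly. For $w>0$,
\begin{equation}\label{eq:up}
\pi\le\max_kP_k(\log L_k>\log N-w)+e^{-w},
\end{equation}
because $P_k(\hat k=k,\,L_k\le Ne^{-w})\le Ne^{-w}P_0(\hat k=k)$. If $E_kL_l=1$
for all $l\ne k$, then choosing the largest $L_k$ and using Markov's inequality
gives
\begin{equation}\label{eq:low}
\pi\ge\min_kP_k(\log L_k>\log N+w)-e^{-w}.
\end{equation}

Let $s'$ be any sequence with $s'/s\to1$. Take $\sigma=(s+s')/2$,
$N=\lceil e^{\sigma^2/2}\rceil$ and $w=J^{1/4}$. For large $n$ we have
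$N\le e^{J/3}\le n/m$. In $\cP_n$ the bumps occupy disjoint blocks, so
\eqref{eq:low} applies. Under $f_k$, the variable $\log L_k$ is a sum of $m$
independent terms, with mean $s^2/2$, variance $s^2\{1+o(1)\}$ and Lyapunov ratio
$O(m^{-1/2})$. The central limit theorem therefore gives
$\pi=\Phi(s-\sigma)+o(1)$.

In a Gaussian shift with $\|\mu_n(f_k)-\mu_n(f_0)\|\le s'$ for all $k$,
\eqref{eq:up} gives $\pi\le\Phi(s'-\sigma)+o(1)$. If these differences are
orthogonal with norm exactly $s'$, then \eqref{eq:low} gives equality. Values of
$\pi$ in two experiments differ by at most $\Delta$. Consequently,
\begin{equation}\label{eq:gap}
\Delta\ge2\Phi(|s-s'|/2)-1-o(1)
\end{equation}
in the orthogonal case, and also in the general case if $s'<s$.

\medskip\noindent{\em Step 5: non-equivalence in (c).} Choose $\theta_0$ with
$\beta(\theta_0)\ne0$. As $\int b=0$, the vector $G^\varrho(\Theta)$ for $f_k$
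differs from that for $f_0$ only in the detail coefficients inside the $k$th block
of length $m$. These differences are orthogonal, with a common norm $s'$. By
\eqref{eq:pars},
\[
s'^2-s^2=\sum_I|I|(\varrho^2-\rho^2)(\bar\theta_I,\delta_I)
=\{2\beta(\theta_0)V(\theta_0)^{-1/2}+o(1)\}\sum_I|I|\delta_I^{p+1}.
\]
Since $p+1$ is even, the last sum has non-negative terms. It is at most
$Ch^{p-1}\sum_I|I|\delta_I^2\le Cmh^{p+1}$. It is at least $cmh^{p+1}$, because $b$
has a non-zero Haar coefficient. Hence $s'/s\to1$ and
$|s-s'|\asymp J^{1/2-\gamma(p-1)}$. Inequality \eqref{eq:gap} completes the proof
of (c).

\medskip\noindent{\em Step 6: non-equivalence in (b).} Suppose that a fixed-drift
model is equivalent to $\cP_n$. We first show that for every segment
$f^{(u)}=\theta_0+u\phi$, $0\le u\le h$, contained in $\cW_\gamma$, with $\phi$
Lipschitz,
\begin{equation}\label{eq:path}
\|\tau(f^{(h)})-\tau(f^{(0)})\|_{L_2}\le\int_0^h\iota(u)\,du,\qquad
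\iota(u)^2=\int_0^1\frac{\phi^2}{V(f^{(u)})}.
\end{equation}
Keep $\phi$ and $h$ fixed, let the sample size $n'$ tend to infinity, and put
$l=\lceil\sqrt{n'}\,\rceil$. The Hellinger affinity between $F(\theta)$ and
$F(\theta')$ is $\exp\{-(\theta-\theta')^2/(8V(\theta))+O(|\theta-\theta'|^3)\}$.
In $\cP_{n'}$, the affinity between $f^{(u)}$ and $f^{(u+h/l)}$ is therefore
$\exp\{-h^2\iota(u)^2/8+o(1)\}$, uniformly in $u$. In \eqref{eq:wn} it is
$\exp\{-n'\|\tau(f^{(u+h/l)})-\tau(f^{(u)})\|_{L_2}^2/8\}$. Equivalence forces
these to differ by $o(1)$, so
\[
l\,\|\tau(f^{(u+h/l)})-\tau(f^{(u)})\|_{L_2}=h\iota(u)+o(1).
\]
Summing over $u=0,h/l,\dots,h-h/l$ proves \eqref{eq:path}. For
$\tau(f)=\Gamma\circ f$, inequality \eqref{eq:path} holds without assuming
equivalence, by Minkowski's inequality.

As $F$ is not Gaussian, $V$ is analytic and non-constant. We can therefore choose
$\theta_0$ and $b$ such that $\chi=A'''(\theta_0)V(\theta_0)\int b^3<0$. Apply
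\eqref{eq:path} to the segment from $f_0$ to $f_k$. It gives
$n^{1/2}\|\tau(f_k)-\tau(f_0)\|_{L_2}\le s'$, where
\[
s'=m^{1/2}\int_0^h\Big\{\int b^2A''(\theta_0+ub)\Big\}^{1/2}du
=\{m/V(\theta_0)\}^{1/2}h\,\{1+\chi h/4+o(h)\}.
\]
Replacing $b$ by its cell averages changes its moments by $O(1/m)=o(h)$. Expanding
$D$ to third order thus gives
\[
s=\{m/V(\theta_0)\}^{1/2}h\,\{1+\chi h/6+o(h)\}.
\]
Hence $s'<s$, $s'/s\to1$ and $s-s'\asymp J^{1/2-\gamma}$. For $\gamma\le1/2$,
\eqref{eq:gap} contradicts the assumed equivalence. For $\gamma<1/2$ and
$\tau(f)=\Gamma\circ f$, it gives $\Delta\to1$. This completes the proof.

\pf{Proof of Corollary \ref{co:dens}.} Theorem 3 of \citet{lz07} states that $n$
i.i.d.\ observations are equivalent to a Poisson process of intensity $nf$ over
densities in a ball of the Haar Besov space $B^\alpha_{p,q}$, if $\alpha p>1/2$
and $p,q\ge1$. By \eqref{eq:emb}, our class lies in such a ball with $\alpha=1/2$
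and $p=q=2$. By \eqref{eq:bin}, the Poisson processes with intensities $nf$ and
$nf_n$ are within $CJ^{-2\gamma}$ in $H^2$. For the latter, the bin counts are
sufficient. The i.i.d.\ experiment is therefore equivalent to $\cP_n$.

The positive assertions now follow from Theorem \ref{th:thr}. For the negative
ones, take $\theta_0=1$ in Steps 4--6. This is allowed, because $A'''(1)\ne0$ and
the Haar-Fisz rule has $\beta(1)\ne0$. All functions used in those steps are then
probability densities.

\end{document}
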